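# Parallel Circuits of Nearly Optimal Size for Open-Boundary Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-qubit matrix product state (MPS) with open boundaries and bond dimension $D$ has a sequential preparation circuit with $O(nD^2)$ two-qubit gates. The logarithmic-depth circuit returned by the learning algorithm of Lin, Chia and Hung has $O(nD^8)$ gates, and known techniques reduce this to $O(nD^4)$.

We show that the right exponent is $2$. Every such state can be prepared to error $\epsilon$ with $O(nD^2\lceil\log_D(n/\epsilon)\rceil)$ gates in depth $D^{O(1)}\log n$. The circuit uses all-to-all connectivity, and the exponent of $D$ in its depth is a large constant. It needs no ancillas, no measurements and no assumption on correlations. For $4\le D\le n$, we show that $\Omega(nD^2)$ gates are necessary at any depth. The upper bound extends to periodic MPS, with an additive $D^{O(1)}$ term and a condition number inside the logarithm.

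The main idea is to start the sequential disentangler in the middle of the chain with a random guess for the bond, and to guess again after each failure. We prove that the squares of its failure probabilities sum to at most $D^3$, however long it runs.

## 1 Introduction

We study circuits for the following states.

**Definition 1 (Matrix product states).** Let $M^k_0,M^k_1$ be $D\times D$ matrices for $k=1,\dots,n$, and write $M_x=M^1_{x_1}\cdots M^n_{x_n}$. A unit vector $\psi=\sum_x\psi(x)|x\rangle$ is a *periodic MPS* of bond dimension $D$ if $\psi(x)=\operatorname{Tr}M_x$. It is an *open MPS* if $\psi(x)=uM_xv$ for a row vector $u$ and a column vector $v$.

An MPS has $O(nD^2)$ parameters. For open boundaries, the sequential circuit of Schön et al. [SSV+05] spends a constant number of gates per parameter, and its inverse underlies MPS tomography [CPF+10]. Its depth is linear in $n$.

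Lin, Chia and Hung [LCH25] learn a tree-shaped circuit with $O(\log n)$ layers instead. They use the fact that the reduced state of every interval has rank at most $D^2$. Their output consists of $O(n)$ unitaries of dimension $O(D^4)$, which compile into $O(nD^8)$ two-qubit gates. Mingare and Coveney [MC26] compile a known MPS into a similar tree.

The closest other work is the renormalization scheme of Malz, Styliaris, Wei and Cirac [MSWC24], designed for translation-invariant or short-range-correlated states. Murota et al. [MSB+26] continue that line with attention to large $D$. One ingredient of [MSWC24] applies to every MPS: a middle interval can be compressed with $O(D^4)$ gates per site. Compressing long intervals in this way and then using the tree gives size $O(nD^4)$ in depth $D^{O(1)}\log n$. We know of no better size bound at such depth for arbitrary MPS.

The exponent $4$ has a simple source. A middle interval has two boundary bonds, so a circuit that sweeps across it must apparently carry a register of dimension $D^2$. This leads to our question:

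> *Does a shallow circuit have to pay for both bonds at every site?*

**Our results.** It does not. Size $nD^2$ is attainable up to a logarithmic factor in depth $D^{O(1)}\log n$, and this is optimal up to that factor. The factor is constant when $n/\epsilon$ is polynomial in $D$. Table 1 gives the comparison.

| Circuit | Boundary | Size | Depth |
|---|---|---|---|
| Sequential [SSV+05] | open | $O(nD^2)$ | $O(nD^2)$ |
| Tree [LCH25] | either | $O(nD^8)$ | $O(D^8\log n)$ |
| Tree with the interval circuits of [MSWC24] | either | $O(nD^4)$ | $D^{O(1)}\log n$ |
| Theorem 1 | open | $O(nD^2\lceil\log_D(n/\epsilon)\rceil)$ | $D^{O(1)}\log n$ |
| Theorem 2 | periodic | $O(nD^2\lceil\log_D(n\kappa/\epsilon)\rceil)+D^{O(1)}$ | $D^{O(1)}\log n$ |
| Theorem 3, for $4\le D\le n$ | open | $\Omega(nD^2)$ | $\Omega(D^2+\log n)$ without ancillas |

*Table 1. Costs in two-qubit gates with all-to-all connectivity. The first three circuits are exact, and ours have error $\epsilon$. The condition number $\kappa$ is defined in Section 3.*

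Our sweep adapts the coherent quantum absorber of quantum optics and metrology [SRZ12, GG23]. The new ingredient is a restart rule whose analysis needs neither stationarity nor mixing. We combine it with concentrators [Pin73], used as in batch codes [IKOS04], and with Lupanov's method for table lookup [Lup56].

## 2 Shallow circuits of nearly optimal size

**Definition 2 (Preparation).** A circuit consists of arbitrary two-qubit unitaries on arbitrary pairs of qubits. Its *size* is its number of gates. A circuit $U$ on $n$ qubits *prepares $\psi$ to error $\epsilon$* if $\|U|0^n\rangle-\psi\|\le\epsilon$, up to a global phase.

**Theorem 1.** *Let $n\ge2$, $2\le D\le T$ and $\epsilon\in(0,1)$. Every open MPS on $n$ qubits with bond dimension $D$ is prepared to error $\epsilon$, without ancillas, by a circuit of*
$$\text{size } O\big(nD^2\lceil\log_T(n/\epsilon)\rceil\big)\qquad\text{and depth } T^{O(1)}\log n .$$
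*All implied constants are absolute. Given the tensors, a randomized classical algorithm finds the circuit with probability $0.99$ in time $\mathrm{poly}(n,T,\log(1/\epsilon))$, treating matrix factorizations as exact.*

Table 1 takes $T=D$. One can also fix a small $\gamma>0$ and take $T=n^\gamma$. For all $D\le n^\gamma$ and inverse-polynomial error, this gives the optimal size $O(nD^2)$ in depth $n^{O(\gamma)}$.

We describe the construction here and prove the theorem in Appendices B and C. Assume $D=2^p$. By Lemma A.1, every MPS can be written as
$$\psi(x)=\operatorname{Tr}(YB_x),\qquad B^k_0B^{k\dagger}_0+B^k_1B^{k\dagger}_1=I. \tag{1}$$
For a unit row vector $u$, define the unit vector
$$\Psi_u=\sum_x|x\rangle\otimes uB_x .$$
It is produced by a $D$-dimensional *bond* that starts in state $u$ and emits the qubits from left to right. An open MPS is such a state, with the final bond unentangled.

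The sequential disentangler moves a $p$-qubit *head* along the chain and resets each qubit to zero. It works because the head is correctly entangled with the bond. In the middle of the chain no such head is available, so we guess one.

---

**Algorithm 1: Absorbing sweep with restarts**

**Input:** A *block* of $K$ consecutive *segments* of $m$ qubits each. Its sites are renumbered $1,\dots,Km$.

**Output:** One flag per segment. Every unflagged segment is in the state $|0^m\rangle$.

**Procedure:**

1. Set $R_0=I$. By successive QR factorizations, find $D\times D$ matrices with
$$R_{k-1}B^k_a=A^k_aR_k\quad(a=0,1),\qquad A_0^{k\dagger}A_0^k+A_1^{k\dagger}A_1^k=I. \tag{2}$$
Choose a unitary $U_k$ on the head and qubit $k$ with $\langle0|U_k|a\rangle=A_a^{k\dagger}$.
2. Maximally entangle the head with a fresh register.
3. For each segment, from left to right:
   - (a) Apply its unitaries $U_k$ in order.
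   - (b) Flip a fresh flag qubit unless the segment is $|0^m\rangle$.
   - (c) Controlled on the flag, undo (a), swap the head into a fresh register, and maximally entangle the emptied head with another fresh register.

---

The sweep is unitary and costs $O(D^2)$ gates per site. In a long block, it flags few segments on average.

**Lemma 1.** *Apply Algorithm 1 to disjoint blocks of $\Psi_u$ and measure the flags. Fix a block, and condition on any outcome of the flags to its left. If $\pi_t$ is the conditional probability that its $t$-th segment is flagged, then*
$$\sum_{t=1}^K\pi_t^2\le D^3 .$$

*Proof sketch.* The matrices $R_k$ describe a joint state of head and bond that never raises a flag. A new guess has some overlap with this state. We show that segment $t$ is therefore the *last* flagged segment with probability at least $\pi_t^2/D^3$. These events are disjoint. See Appendix B. ∎

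A flagged segment still needs an expensive compression. Its position is in superposition, and installing the expensive circuit everywhere would lose the saving. We instead move flagged segments to a few shared processors. Each segment supplies only its $O(mD^2)$ tensor entries, from which the processor computes the larger circuit.

---

**Algorithm 2: Parallel disentangling with shared processors**

**Input:** Tensors as in (1), and the parameters $K,g,m,L$ of Appendix C.

**Output:** A circuit preparing $\psi$ to error $\epsilon$.

**Procedure:**

1. Divide the chain into *groups*. Each consists of a *donor* interval of $L$ qubits followed by $g$ blocks. Any remaining sites form one last donor.
2. Compress each donor exactly to at most $2p$ qubits. Its cleared qubits supply all the fresh registers of its group.
3. Apply Algorithm 1 to every block.
4. In each group, coherently match the flagged segments to processors. Swap them in, load their tensors, and compress each to $2p+1$ qubits. Then undo the loading, the swaps and the matching.
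5. The state is now close to an MPS on far fewer qubits, with all other qubits zero. Disentangle that MPS with the tree circuit.
6. Return the inverse of the circuit in steps 2–5.

---

Theorem 1 can be applied to the output of a learner. The proof of the following consequence is in Appendix D.

**Corollary 1.** *Given $\mathrm{poly}(n,D,1/\epsilon)$ copies of an unknown open MPS of bond dimension $D$, one can find in polynomial time, with probability $0.9$, a circuit as in Theorem 1 with $T=D$. The only quantum step is one run of the learner of [LCH25].*

## 3 Periodic boundary conditions

For a representation (1), let $\kappa=\|Y\|_1$ be the trace norm of the boundary matrix. Open MPS have representations with $\kappa=1$. For periodic MPS, $\kappa$ can be large.

There are two standard ways to close the ring. Carrying the second bond costs $O(nD^4)$ gates. Postselecting it and applying amplitude amplification costs $O(\kappa nD^2)$. Our dependence on $\kappa$ is logarithmic, which improves on both for suitable parameters even when depth is ignored.

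**Theorem 2.** *Let $n,D,T,\epsilon$ be as in Theorem 1. Every unit vector of the form (1) is prepared to error $\epsilon$, without ancillas, by a circuit of*
$$\text{size } O\big(nD^2\lceil\log_T(n\kappa/\epsilon)\rceil\big)+T^{O(1)}\qquad\text{and depth } T^{O(1)}\log n .$$

*Proof sketch.* The state is a linear combination, of total weight $\kappa$, of states $\Psi_u$ with their final bonds projected out. It suffices to make the error of Algorithm 2 smaller by a factor $\kappa$, uniformly in $u$. See Appendix C. ∎

## 4 Lower bounds

The lower bound adapts the usual counting argument for circuits [Kni95].

**Theorem 3.** *Let $n$ be sufficiently large and $4\le D\le n$. Some open MPS of bond dimension $D$ needs $\Omega(nD^2)$ gates to be prepared with fidelity $1/2$, at any depth and with any number of discarded ancillas. Without ancillas, the worst-case depth for error $1/10$ is $\Omega(D^2+\log n)$.*

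*Proof sketch.* On $\Theta(\log D)$ qubits there is a linear space of dimension $\Theta(D^2\log D)$ consisting entirely of MPS of bond dimension $D$. A tensor product of random vectors from this space is far from the output of every small circuit. See Appendix E. ∎

### 4.1 Discussion and open questions

For open MPS, the factor $D^8$ in the size of the circuit of [LCH25] can be lowered to $D^2$, up to a logarithm, and no further. The result is asymptotic. The exponent of $D$ in our depth is much larger than $8$, so we improve on the sequential circuit only when $n$ exceeds a large power of $D$. This includes the regime $D=n^{o(1)}$ emphasized in [LCH25]. We do not improve the sample complexity of learning.

- **The exponent in the depth.** Is depth $D^2\,\mathrm{polylog}(nD/\epsilon)$ possible without ancillas?
- **Exact preparation.** Can size $O(nD^2)$ be reached with zero error in depth $D^{O(1)}\log n$?
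- **Lattices.** Moving segments to processors uses long-range gates. What is the optimal size of shallow nearest-neighbor circuits?

## Appendix A: Background

Logarithms have base two unless indicated. For a string $x$ on an interval, $A_x$, $B_x$ and $M_x$ denote the ordered products over that interval.

We use three facts about exact synthesis [SBM06, BBC+95]. A unitary on $k$ qubits costs $O(4^k)$ gates without ancillas. Adding a control multiplies size by a constant. A NOT with $k$ controls costs $O(k)$ gates if one further qubit, in any state, is available.

The lemmas in this appendix are known. We include proofs to fix their form.

**Lemma A.1 (Normal form).** *Every MPS has a representation (1) of the same bond dimension, with $\kappa=1$ if it is open. For every linear map $E$ acting on the physical qubits,*
$$\|E\psi\|\le\kappa\max_{\|u\|=1}\|E\Psi_u\|. \tag{3}$$

*Proof.* Given a $D\times D$ matrix $J_n$, work from right to left and factor
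$$(M_0^kJ_k,\ M_1^kJ_k)=J_{k-1}(B_0^k,\ B_1^k),$$
where the last $D\times2D$ matrix has orthonormal rows. Then $M_xJ_n=J_0B_x$.

In the periodic case, take $J_n=I$ and $Y=J_0$. In the open case, take $J_n=ve_1$, where $e_1$ is the first coordinate row vector. Then $\psi(x)e_1=uJ_0B_x$. Summing squared norms gives $\|uJ_0\|=1$, so $Y=e_1^\dagger uJ_0$ has trace norm one.

For (3), take a singular value decomposition $Y=\sum_i s_iv_iu_i$. Then $\psi(x)=\sum_is_i\,u_iB_xv_i$. The $i$-th term is $s_i\Psi_{u_i}$ with its bond contracted against the unit vector $v_i$. Apply the triangle inequality. ∎

Taking $E=I$ shows that $\kappa\ge1$.

**Lemma A.2 (Sequential compression [SSV+05, MSWC24]).** *Let $N=2^q$ and $\ell\ge q$. Given a row vector $z$ and $N\times N$ matrices $M_a^k$, form the $2^\ell\times N$ matrix $\Xi=\sum_{x\in\{0,1\}^\ell}|x\rangle\,zM_x$. A circuit of size $O(\ell N^2)$ on these $\ell$ qubits maps all columns of $\Xi$ into $|0^{\ell-q}\rangle\otimes\mathbb C^N$.*

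*Proof.* The first $q$ sites give an $N\times N$ matrix $Z_q$. For $k>q$, the matrix $\sum_a(Z_{k-1}M_a^k)\otimes|a\rangle$ has $2N$ rows and $N$ columns. Hence there are a unitary $\Gamma_k$ on qubits $k-q,\dots,k$ and a matrix $Z_k$ with
$$\Gamma_k\sum_a(Z_{k-1}M_a^k)\otimes|a\rangle=|0\rangle\otimes Z_k. \tag{4}$$
Apply these unitaries in order. Each costs $O(N^2)$ gates. ∎

With $N=D$ and one last unitary on $p$ qubits, this gives the sequential circuit for an open MPS.

Next take $N=D^2$, $M_a^k=I_D\otimes B_a^k$ and $z=\sum_\alpha e_\alpha\otimes e_\alpha$. The columns of $\Xi$ are the vectors $\chi_{\alpha\beta}=\sum_x(B_x)_{\alpha\beta}|x\rangle$. Their span contains the support of the reduced state on the interval, for $\psi$ and for every $\Psi_u$. Thus any interval can be compressed exactly to at most $2p$ qubits with $O(D^4)$ gates per site.

**Lemma A.3 (Tree circuit [LCH25]).** *Let $\Delta\ge2$, and suppose that every interval of an $\ell$-qubit pure state has a reduced state of rank at most $\Delta^2$. The state is prepared exactly, without ancillas, in size $O(\ell\Delta^8)$ and depth $O(\Delta^8\log 2\ell)$.*

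*Proof.* Put $r=2\lceil\log\Delta\rceil$. Split the chain into intervals of at most $r$ qubits and merge neighbors along a balanced binary tree. At each merge, at most $2r$ qubits of the merged interval remain uncleared. No earlier unitary has crossed its boundary, so their state has rank at most $2^r$. One unitary therefore clears all but $r$ of them. At the root the state is pure and can be cleared completely. Reverse the circuit. ∎

## Appendix B: Analysis of Algorithm 1

For one segment, let $V=\sum_xA_x\otimes|x\rangle$. By (2), this is an isometry from the head to the head and segment. Before the head is replaced, step 3 acts as
$$V^\dagger\otimes|0^m\rangle\quad\text{with flag }0,\qquad\qquad I-VV^\dagger\quad\text{with flag }1. \tag{5}$$

**Proof of Lemma 1.** Operations on emitted qubits commute with later emissions. We may therefore process each segment as soon as the bond emits it. Once set, a flag is used only as a control, so we may also measure it immediately.

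We represent a bond vector $v$ by the density matrix $v^\dagger v$. Emitting site $k$ and tracing it out is the channel
$$\Phi_k(\sigma)=\sum_aB_a^{k\dagger}\sigma B_a^k .$$
Put $G_k=R_k^\dagger R_k$. By (2), $G_0=I$ and $G_k=\Phi_k(G_{k-1})$. In particular, $\|R_k\|_F^2=\operatorname{Tr}G_k=D$.

*Step 1: the bond is dominated by $G_k$.* Conditioned on the earlier flags, the bond enters the block in some state $\sigma\preceq I$. Operations on the head and on emitted qubits do not change its marginal. Its marginal after site $k$ is therefore
$$\Phi_k\circ\dots\circ\Phi_1(\sigma)\preceq G_k .$$
Let $\sigma_t$ be the unnormalized bond state after segment $t$, on the event that this segment is flagged. It is one positive summand of the marginal, so
$$\operatorname{Tr}\sigma_t=\pi_t,\qquad 0\preceq\sigma_t\preceq G_{tm}. \tag{6}$$

*Step 2: an overlap is conserved.* Write a joint vector of head and bond as a matrix $X$, with rows indexed by the head and columns by the bond. Emitting site $k$, applying $U_k$ and projecting that site onto $|0\rangle$ sends $X$ to $X'=\sum_aA_a^{k\dagger}XB_a^k$. By (2) and (1),
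$$\operatorname{Tr}(R_k^\dagger X')=\sum_a\operatorname{Tr}\big(B_a^{k\dagger}R_{k-1}^\dagger XB_a^k\big)=\operatorname{Tr}(R_{k-1}^\dagger X).$$
Suppose that head and bond are in state $X$ after segment $t$. Let $X^{\rm end}$ be their unnormalized state at the end of the block, on the event that no further flag is raised. Iterating the identity and applying Cauchy–Schwarz gives
$$\|X^{\rm end}\|_F^2\ \ge\ \frac{|\operatorname{Tr}(R_{Km}^\dagger X^{\rm end})|^2}{D}=\frac{|\operatorname{Tr}(R_{tm}^\dagger X)|^2}{D}. \tag{7}$$

*Step 3: the last flag.* Let $\mathcal E_t$ be the event that segment $t$ is the last flagged segment of the block. After a flag, the head is maximally mixed and independent of the bond. Write $\sigma_t=\sum_iv_i^\dagger v_i$. The joint state is then the mixture of the vectors $X=e_\alpha^\dagger v_i$, each with weight $1/D$. By (7) and (6),
$$\Pr[\mathcal E_t]\ \ge\ \frac1{D^2}\sum_{i,\alpha}\big|v_iR_{tm}^\dagger e_\alpha^\dagger\big|^2=\frac{\operatorname{Tr}(G_{tm}\sigma_t)}{D^2}\ \ge\ \frac{\operatorname{Tr}\sigma_t^2}{D^2}\ \ge\ \frac{\pi_t^2}{D^3}.$$
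The events $\mathcal E_t$ are disjoint, so their probabilities sum to at most one. ∎

Because Lemma 1 holds conditionally, it gives concentration even for states with long-range correlations.

**Lemma B.1.** *Let $1/\mu$ and $b$ be positive integers. Put $K=D^3/\mu^2$, $g=2b/\mu$ and $S=Kg$. On any $\Psi_u$, a group of $g$ blocks has more than $3\mu S$ flags with probability at most $4^{-b}$.*

*Proof.* Let $F_j\in[0,1]$ be the fraction of flagged segments in block $j$. By Lemma 1 and Cauchy–Schwarz, its mean given the earlier flags is at most $\sqrt{D^3/K}=\mu$. Since $e^y\le1+2y$ on $[0,1]$, the conditional mean of $e^{F_j}$ is at most $e^{2\mu}$. Markov's inequality gives
$$\Pr\Big[\sum_jF_j>3\mu g\Big]\le e^{2\mu g-3\mu g}=e^{-2b}\le4^{-b}.\qquad∎$$

## Appendix C: Correctness of Algorithm 2

### C.1 Processors

Put $q=2p+1$. For a segment $s$, let $\Xi_s$ be the matrix whose $2D^2$ columns are
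$$\sum_x(A_x)_{\alpha\beta}|x\rangle\qquad\text{and}\qquad\sum_x(B_x)_{\alpha\beta}|x\rangle .$$
Let $\Lambda_s$ project onto the strings of that segment whose first $m-q$ bits are not all zero.

**Lemma C.1.** *Let $b\ge\log(nD)$ and $q\le m\le n$. There is an integer $C=(Db)^{O(1)}$, independent of $m$, and a circuit, the processor, with at most $Cm$ gates and $Cm$ qubits. It has an $m$-qubit data register, a program register of $w=O(mD^2b)$ bits, and scratch qubits that start at zero.*

*For each segment $s$ there is a program $d_s$ on which the processor applies a unitary $Q_s$ to the data, restores its other registers exactly, and satisfies*
$$\|\Lambda_sQ_s\Xi_s\|_F\le2^{-b}.$$
*On the all-zero program it acts as the identity.*

*Proof.* The program consists of an enabling bit and the entries of the segment's matrices $A_a^k,B_a^k$, rounded to $O(b)$ bits. All these entries have modulus at most one.

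Set $M_a^k=(I_D\otimes A_a^k)\oplus(I_D\otimes B_a^k)$, and let $z$ be the direct sum of two copies of $\sum_\alpha e_\alpha\otimes e_\alpha$. Then $\Xi_s=\sum_x|x\rangle zM_x$, as in Lemma A.2 with $N=2D^2$.

On any subinterval, $\sum_yB_yB_y^\dagger=I$, while $\sum_yA_yA_y^\dagger$ is positive with trace $D$. Consequently
$$\sum_yM_yM_y^\dagger\preceq D\,I,\qquad\sum_y\|zM_y\|^2=2D. \tag{8}$$

We run the recursion of Lemma A.2 in fixed-point arithmetic. First compute $Z_q$ to Frobenius error $4^{-b}$. Given a stored $Z_{k-1}$ of Frobenius norm at most $\sqrt{2D}+1$, proceed as follows.

1. Triangularize $\sum_a(Z_{k-1}M_a^k)\otimes|a\rangle$ by $O(N^2)$ Givens rotations, treating entries below a threshold $2^{-\Theta(b)}$ as zero.
2. Compile the rotations to accuracy $2^{-\Theta(b)}$ over a fixed finite gate set. The Solovay–Kitaev algorithm [DN06] does this deterministically in time $\mathrm{poly}(b)$ per one-qubit gate. Call the resulting circuit $\Gamma_k$.
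3. Let $Z_k$ be the rounded upper half of the matrix obtained by applying $\Gamma_k$.

These steps take $(Db)^{O(1)}$ bit operations. With suitable constants in the precision, they make (4) hold for the exact $M_a^k$ up to Frobenius error $4^{-b}$. Only this residual must be small, so no condition number enters.

By (8), appending the remaining sites multiplies each residual by at most $\sqrt D$. The later unitaries preserve its norm. Hence $Q_s=\Gamma_m\cdots\Gamma_{q+1}$ satisfies
$$\big\|Q_s\Xi_s-|0^{m-q}\rangle\otimes Z_m\big\|_F\le m\sqrt D\,4^{-b}\le2^{-b}.$$
The same estimate for the first $k$ sites, together with (8), gives $\|Z_k\|_F\le\sqrt{2D}+1$. This justifies the norm assumption by induction.

The processor performs this classical computation reversibly, keeping all intermediate bits. It executes each $\Gamma_k$ by controlling gates on its computed description, and then reverses the classical computation. It uses $(Db)^{O(1)}$ gates and qubits per site. ∎

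### C.2 Matching and loading

**Lemma C.2 (Concentrator, after [Pin73]).** *Let $h$ divide $S$, and put $P=S/h$ and $\mu=1/(100h^2)$. Join each of $S$ segments to four independent uniformly random processors out of $P$. With probability at least $0.99$, every set of at most $3\mu S$ segments can be matched to distinct neighboring processors.*

*Proof.* If Hall's condition fails, then for some $j\le3\mu S\le P$ there are $j$ segments whose neighbors all lie among $j$ processors. For a given $j$, this has probability at most
$$\binom Sj\binom Pj\Big(\frac jP\Big)^{4j}\le\Big(e^2h\,\frac{j^2}{P^2}\Big)^j\le(9e^2\mu^2h^3)^j\le0.007^j .$$
The sum over $j\ge1$ is below $0.01$. ∎

**Lemma C.3 (Loading, after [Lup56]).** *Fix words $d_1,\dots,d_r\in\{0,1\}^w$. Given control bits $c_1,\dots,c_r$, one can add $\bigoplus_ic_id_i$ to a register with $O(2^r+w)$ gates, using $2^r$ scratch qubits that are returned to zero.*

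*Proof.* Compute the parities of all subsets of the control bits, each from a smaller subset with at most two CNOTs. Every target bit needs one of these parities, and hence one CNOT. Then uncompute the parities. ∎

### C.3 Proof of Theorem 2

Round $D$ and $T$ up to powers of two. To preserve (1), pad $B_0^k$ with an identity block and pad $B_1^k$ and $Y$ with zeros. Put
$$\lambda=\lceil\log_T(n\kappa/\epsilon)\rceil,\qquad b=\lceil\log(8nD\kappa/\epsilon)\rceil=O(\lambda\log T).$$
If $\lambda\ge D^6$, Lemma A.3 already gives the theorem. We may thus assume $\lambda<D^6$, so that $b=T^{O(1)}$.

**Parameters.** With $C$ from Lemma C.1, choose in order
$$h=CT^2,\qquad\mu=\frac1{100h^2},\qquad K=\frac{D^3}{\mu^2},\qquad g=\frac{2b}\mu,$$
$$S=Kg,\qquad P=\frac Sh,\qquad m=S^{c},\qquad L=\frac{2Sm}{D^2},$$
where $c$ is a sufficiently large absolute integer. We have $S\ge T$, and a group has $L+Sm=T^{O(1)}$ sites. If $n$ is smaller than this, Lemma A.3 gives size and depth $T^{O(1)}$. Otherwise $m\le n$, as Lemma C.1 requires.

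Give every group $P$ processors, connected to its $S$ segments by the same graph from Lemma C.2.

**Implementing step 4.** A reversible circuit of size $S^{O(1)}$ reads the flags and computes a matching that covers exactly the flagged segments. It stores one bit per edge, and returns the empty matching if there are more than $3\mu S$ flags.

Each edge bit controls a swap between its segment and its processor's data register. The same bits select the programs $d_s$. We load them by Lemma C.3, taking the edges at each processor in batches of at most $r=\log T$.

After the processors run, the programs, edge bits and flags are unchanged. We can therefore undo the loading, swaps and matching. On the subspace with at most $3\mu S$ flags, the net effect is exactly to apply $Q_s$ to every flagged segment $s$.

**Space.** The processors of a group use at most $PCm\le Sm/D^2$ qubits. The heads, flags, stored registers, matching circuit and loading scratch use $S^{O(1)}$ qubits, with an exponent independent of $c$. For large $c$, all these fit in the $L-2p$ cleared qubits of the donor. Those qubits are exactly zero, so we may regard them as fresh ancillas in the analysis.

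**Error.** Let $\widetilde W$ be the circuit of steps 2–4. Let $W$ be its ideal version, which applies $Q_s$ to every flagged segment however many there are. The two agree unless some group has too many flags. By Lemma B.1,
$$\|(\widetilde W-W)\Psi_u\|\le2n\,2^{-b}. \tag{9}$$

Fix a segment $s$, and let $\Psi'$ be the state just before its sweep. Unflagged segments are zero, and operations on other segments commute with $\Lambda_s$. Thus (5) gives
$$\|\Lambda_sW\Psi_u\|=\|\Lambda_sQ_s(I-VV^\dagger)\Psi'\|\le\|\Lambda_sQ_s\Psi'\|+\|\Lambda_sQ_sV\| .$$
The last term is at most $\|\Lambda_sQ_s\Xi_s\|_F\le2^{-b}$.

For the first term, note that $\Psi'$ and $\Psi_u$ have the same marginal on the segment. Cutting its two bonds gives
$$\Psi_u=\sum_{\alpha,\beta}l_\alpha\otimes\chi_{\alpha\beta}\otimes r_\beta .$$
By (1), $\sum_\alpha\|l_\alpha\|^2=1$ and the $r_\beta$ are orthonormal. Cauchy–Schwarz now yields
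$$\|\Lambda_sQ_s\Psi_u\|^2\le\sum_{\alpha,\beta}\|\Lambda_sQ_s\chi_{\alpha\beta}\|^2\le4^{-b}.$$

Let $\Pi=\prod_s(I-\Lambda_s)$. Summing over the segments gives $\|(I-\Pi)W\Psi_u\|\le2n\,2^{-b}$. Combining this with (9) and (3), the vector $\phi=\Pi W\psi$ satisfies
$$\|\widetilde W\psi-\phi\|\le4n\kappa\,2^{-b}\le\epsilon/2 .$$
Its normalization $\hat\phi$ is therefore within $\epsilon$ of $\widetilde W\psi$. Preparing $\hat\phi$ exactly and applying $\widetilde W^\dagger$ prepares $\psi$ to error $\epsilon$.

**The remaining state.** In $\phi$, every qubit is zero outside the following cells, which we order along the chain.

- Each donor gives a cell of at most $2p$ qubits.
- Each segment gives a cell containing its last $q$ qubits, its flag, and its two registers from step 3(c) of Algorithm 1.
- The first segment cell of a block also contains the register from step 2 of Algorithm 1. The last also contains the head.

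There are $O(n/m)$ cells, each with at most $6p+2$ qubits.

The state $\psi$ has Schmidt rank at most $D^2$ across any cut of the chain. Across a cut between cells, $W$ passes at most one head, once, and otherwise acts separately on the two sides. The projector $\Pi$ is a product across the cut. So $\phi$ has Schmidt rank at most $D^3$ between cells, and at most $\Delta=4D^9$ across a cut inside a cell.

Every interval thus has rank at most $\Delta^2$. Lemma A.3 prepares $\hat\phi$ in depth $D^{O(1)}\log n$ and size $(n/m)D^{O(1)}$. For large $c$, this size is $O(n)$.

**Size and depth.** The costs in one group are as follows.

| Operation | Gates |
|---|---|
| Donor compression | $O(LD^4)=O(SmD^2)$ |
| Algorithm 1 | $O(SmD^2)$ |
| Matching and swaps | $S^{O(1)}+O(Sm)=O(Sm)$ |
| Processors | at most $PCm\le Sm$ |
| Loading | $O\big((S/r+P)(T+w)\big)=O(SmD^2\lambda)$ |

The last row uses $P\le S/r$, $T\le m$, $w=O(mD^2b)$ and $b/r=O(\lambda)$.

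Summing over the groups gives $O(nD^2\lambda)$, and the last donor adds $T^{O(1)}$. The groups act on disjoint qubits and have $T^{O(1)}$ gates each, so $\widetilde W$ has depth $T^{O(1)}$. Adding the tree proves the theorem. ∎

### C.4 Proof of Theorem 1

By Lemma A.1 we may take $\kappa=1$. Let $T^{c'}$ bound the additive term in Theorem 2. If $n\ge T^{c'}$, that term is absorbed in $O(nD^2)$. If $n<T^{c'}$, use the sequential circuit, which has size $O(nD^2)$ and depth $T^{O(1)}$.

The only random choice is the graph of Lemma C.2. The tensors of $\phi$ are obtained by contracting $V$, $V^\dagger$ and $Q_s$ against the input tensors along each segment. These are sequential circuits with $O(p)$ qubits crossing any cut, so the contraction takes polynomial time. The remaining steps are factorizations, contractions and gate syntheses in dimension $D^{O(1)}$, together with the explicit circuits above. ∎

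## Appendix D: Learning a small circuit

**Proof of Corollary 1.** By [LCH25, Theorem 1], polynomial time and polynomially many copies give, with probability $0.99$, a tree circuit whose output $\varphi$ satisfies $\|\varphi-\psi\|\le\epsilon/(8\sqrt n)$ up to phase. Every subtree covers an interval, and every tree edge has dimension $D^{O(1)}$.

Apply sequential SVD truncation with rank $D$ to $\varphi$. Its error is at most $\sqrt{n-1}$ times the distance from $\varphi$ to the nearest open MPS of bond dimension $D$ [Ose11]. The result is within $\epsilon/4$ of $\psi$, and within $\epsilon/2$ after normalization.

Each truncation step needs only a $2D\times2D$ Gram matrix. This matrix is the contraction of two copies of the tree with two copies of the partial chain already found. Contracting from the leaves upward leaves $O(1)$ open indices of dimension $D^{O(1)}$ at every stage, because subtrees cover intervals. The truncation therefore takes polynomial time.

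Finally, apply Theorem 1 with error $\epsilon/2$. ∎

## Appendix E: Proof of the lower bounds

**Proof of Theorem 3.** Let $r=\lfloor\log D\rfloor-1\ge1$. On $3r$ qubits, consider the span of the vectors
$$|\alpha\rangle\,|0^{j-1}10^{r-j}\rangle\,|\beta\rangle,\qquad\alpha,\beta\in\{0,1\}^r,\quad1\le j\le r .$$
It has dimension $N=r4^r$.

Every vector in this space has Schmidt rank at most $D$ across each cut. For cuts in the outer registers, the rank is at most $2^r$. For a cut in the middle register, separate the terms according to the side on which the $1$ lies. Each of the two sums has rank at most $2^r$, and $2^{r+1}\le D$.

Let $\psi$ be the tensor product of $k=\lfloor n/(3r)\rfloor$ independent Haar-random unit vectors from this space, padded with zeros. It is an open MPS of bond dimension $D$.

The $t$-th moment operator of a Haar-random state in $\mathbb C^N$ is the projector onto the symmetric subspace divided by $\binom{N+t-1}{N-1}$. Hence, for every fixed density matrix $\rho$,
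$$\mathbb E\,\langle\psi|\rho|\psi\rangle^t\le\binom{N+t-1}{N-1}^{-k}.$$
Take $t=k(N-1)=\Omega(nD^2)$. The binomial coefficient is at least $k^{N-1}$, so
$$\Pr\big[\langle\psi|\rho|\psi\rangle\ge1/4\big]\le(4/k)^t=2^{-\Omega(nD^2\log n)}. \tag{10}$$
The last step uses $k=\Omega(n/\log n)$, which follows from $D\le n$.

A circuit with $s$ gates touches at most $2s$ ancillas, so it has $(n+s)^{O(s)}$ possible wirings. Round each gate to a net of radius $1/(8s)$ and size $(2s)^{O(1)}$. This changes the output vector by at most $1/8$, and any fidelity by at most $1/4$. There are $(n+s)^{O(s)}$ rounded circuits.

If every $\psi$ could be prepared with fidelity $1/2$ by $s$ gates, a union bound in (10) would give
$$s\log(n+s)=\Omega(nD^2\log n).$$
Either $s\ge n^3\ge nD^2$, or $\log(n+s)=O(\log n)$. In both cases $s=\Omega(nD^2)$.

Without ancillas, a layer has at most $n/2$ gates, so the depth is $\Omega(D^2)$.

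Finally, the GHZ state has bond dimension two. In a circuit of depth $\tau$ with $4^\tau<n$, some two output qubits have disjoint backward light cones. Their measured bits are independent, so $\Pr[00]\Pr[11]=\Pr[01]\Pr[10]$. If the output is within $1/10$ of the GHZ state, the left side is at least $0.16$ and the right side is at most $0.01$. This contradiction gives $\tau=\Omega(\log n)$. ∎
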